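# Sharp Conditions for Sobolev Kernels over Hyperspheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give necessary and sufficient conditions for isotropic kernels on the sphere $\mathbb S^d$ to reproduce a Sobolev space. Our main result concerns the generalised Wendland kernel with smoothness $\alpha>0$ and exponent $\nu$, supported on a proper cap. Its native space was known to be a Sobolev space when $\nu\ge\alpha+(d+2)/2$. We prove that the exact condition is $\nu\ge\alpha+(d+1)/2$, and that below this threshold the kernel is not even positive definite. The Fourier bounds are uniform in the support radius, and the same threshold holds on every compact two-point homogeneous space. When the support covers the sphere, $\nu\ge1$ suffices in all dimensions. The last statement rests on a second result, which characterises all kernels on the Hilbert sphere, or on $\mathbb S^D$ with $D\ge d+2$, whose native space on $\mathbb S^d$ is a given Sobolev space.

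## 1 Introduction

This paper determines when certain kernels $K(\xi,\eta)=\psi(\theta(\xi,\eta))$, with $\theta$ the geodesic distance on $\mathbb S^d$, reproduce a Sobolev space. Hubbert, Porcu, Oates and Girolami (2022) approached the problem through closed forms for the Fourier coefficients of the Matérn, $\mathcal F$ and generalised Wendland families. Their Theorem 5.5, which builds on Hubbert and Jäger (2021), identifies the native space of the generalised Wendland kernel with the Sobolev space of order $\beta=\alpha+(d+1)/2$, provided that $\nu\ge\beta+1/2$.

That hypothesis is the condition for positive definiteness on all of $\mathbb R^{d+1}$ (see Chernih and Hubbert, 2014). What does the sphere itself require? And can Sobolev kernels be recognised when no closed form is available? We answer the first question for every support cap of radius less than $\pi$, and the second for every kernel that is positive definite on $\mathbb S^{d+2}$.

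### 1.1 Motivation: Cubature and the Choice of Kernel

Error rates for kernel cubature are stated in terms of the Sobolev space that the kernel reproduces. Locally supported kernels are attractive there because their matrices are sparse. They are usually obtained by restriction from the ambient space, and their Fourier bounds are inherited from that space (Narcowich and Ward, 2002; Le Gia, Sloan and Wendland, 2010). This method cannot reach a kernel that is not positive definite in the ambient space.

A separate literature replaces the chordal distance by the geodesic one. Xu (2018) and Lu (2025) established positive definiteness of geodesic truncated powers. Lu also proved a general transfer from $\mathbb R^d$ to $\mathbb S^d$ for odd $d$, which fails for even $d$ (Ge, 2026). Those results concern different kernels from the chordal Wendland kernels studied here.

For kernels on the Hilbert sphere, eigenvalue estimates have been derived from pointwise bounds on the Taylor coefficients (Scetbon and Harchaoui, 2021) and from asymptotic expansions at $\theta=0$ and $\theta=\pi$ (Bietti and Bach, 2021). These are sufficient conditions. Relations between spectral tails and regularity at the origin appear in Malyarenko (2004) and Lang and Schwab (2015). Identifying a native space needs more, namely two-sided bounds on every individual coefficient.

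### 1.2 Contribution

**The Exact Wendland Threshold.** For a kernel supported on a proper cap, positive definiteness, the Sobolev property and the inequality $\nu\ge\beta$ are equivalent (Theorem 5.1). We prove this on all compact two-point homogeneous spaces, and extend it to Gauss hypergeometric kernels (Theorem 5.2).

**Global Support.** Once the support covers the sphere, the dependence on dimension disappears. For every $\nu\ge1$ the kernel is a Sobolev kernel on every sphere.

**A Characterisation of Sobolev Kernels.** For kernels that are positive definite on $\mathbb S^D$, $d+2\le D\le\infty$, the Sobolev property on $\mathbb S^d$ is equivalent to a tail condition on the $D$-Schoenberg sequence. It is also equivalent to a finite difference condition on $\psi$ (Theorem 4.1). The bound $D\ge d+2$ cannot be lowered.

Sections 2 and 3 fix notation. Section 4 contains the general characterisation, Section 5 treats the parametric families, and Section 6 lists what remains open. The longer proofs are in the Appendix.

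## 2 Background

We write $A\asymp B$ if $A/B$ lies between two positive constants. The letters $c,C$ denote positive constants that may change from line to line.

For $1\le d\le\infty$, let $\Psi_d$ be the class of continuous $\psi:[0,\pi]\to\mathbb R$ with $\psi(0)=1$ that define a positive definite kernel on $\mathbb S^d$. These classes decrease with $d$. By Schoenberg (1942), $\psi\in\Psi_d$ if and only if
$$\psi(\theta)=\sum_{m\ge0}b_{m,d}R_{m,d}(\theta)$$
for a probability sequence $\{b_{m,d}\}$, the *$d$-Schoenberg sequence*. Here $R_{m,d}$ is the Gegenbauer polynomial of index $(d-1)/2$ in $\cos\theta$, normalised by $R_{m,d}(0)=1$. The limiting cases are $R_{m,1}=\cos m\theta$ and $R_{m,\infty}=\cos^m\theta$.

### 2.1 Harmonic Analysis on Spheres and Projective Spaces

Let $\mathbb M^d$ be a compact connected two-point homogeneous space of real dimension $d$, scaled to have diameter $\pi$. Put $a=d/2-1$. Let $\kappa=a$ for the sphere, and $\kappa=-\frac12,0,1,3$ for the real, complex, quaternionic and octonionic projective spaces respectively. The following facts are standard (Gangolli, 1967).

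Under the normalised volume measure, $z=\sin^2(\theta/2)$ has density $w(z)=z^a(1-z)^\kappa/B(a+1,\kappa+1)$. The zonal functions are
$$R_m={}_2F_1(-m,m+a+\kappa+1;a+1;z),\qquad |R_m|\le1 .$$
The integral operator with kernel $\psi(\theta)$ acts on the $m$th eigenspace of the Laplacian as multiplication by
$$\widehat\psi_m=\int_0^1\psi\,R_m\,w\,dz. \tag{1}$$
A continuous kernel is positive definite if and only if all $\widehat\psi_m\ge0$, and it is strictly positive definite if all $\widehat\psi_m>0$. On $\mathbb S^d$ we have $R_m=R_{m,d}$ and $b_{m,d}=N_{m,d}\widehat\psi_m$, where $N_{m,d}\asymp(1+m)^{d-1}$ is the dimension of the eigenspace.

### 2.2 Special Functions

We use the usual notation ${}_pF_q$ and $(x)_j$, and refer to Abramowitz and Stegun (1964) as AS. For $0<x<y$, let $X(x,y)$ be a beta random variable with parameters $x$ and $y-x$, and set $X(x,x)=1$. Then
$$\mathbb E X(x,y)^j=\frac{(x)_j}{(y)_j},\qquad \mathbb E X(x,y)^{-\beta}=\frac{\Gamma(x-\beta)\Gamma(y)}{\Gamma(x)\Gamma(y-\beta)}\quad(x>\beta). \tag{2}$$

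## 3 Native Spaces and Sobolev Kernels

Let $g_m$ be the projection of $g\in L_2(\mathbb M^d)$ on the $m$th eigenspace. The native space $N_\psi$ has squared norm $\sum_m\|g_m\|_2^2/\widehat\psi_m$, where $g_m$ must vanish if $\widehat\psi_m=0$. The Sobolev space $W_2^\beta(\mathbb M^d)$ has squared norm $\sum_m(1+m)^{2\beta}\|g_m\|_2^2$.

We call $\psi$ a *Sobolev kernel of order $\beta>d/2$* if it is positive definite and these two spaces coincide with equivalent norms. Testing on each eigenspace shows that this holds exactly when
$$\widehat\psi_m\asymp(1+m)^{-2\beta},\qquad m\ge0. \tag{3}$$

## 4 Characterising Smoothness on $d$-dimensional Spheres

### 4.1 Projecting $\Psi_D$ to $\Psi_d$

Extend $\psi$ to an even $2\pi$-periodic function and put
$$\delta_h\psi(\theta)=2\psi(\theta)-\psi(\theta+h)-\psi(\theta-h).$$
For $\psi\in\Psi_D$, define the tails along a parity class and their natural scale by
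$$T_{n,D}=\sum_{j\ge0}b_{n+2j,D},\qquad \ell_{n,D}=\begin{cases}n,&D<\infty,\\ \sqrt n,&D=\infty.\end{cases}$$

**Theorem 4.1.** *Let $d\ge1$, $d+2\le D\le\infty$ and $\psi\in\Psi_D$. Let $\sigma>0$ and fix an integer $k>\sigma$. The following are equivalent.*

1. *$\psi$ is a Sobolev kernel of order $\sigma+d/2$ on $\mathbb S^d$.*
2. *$T_{n,D}\asymp\ell_{n,D}^{-2\sigma}$ as $n\to\infty$.*
3. *For both signs, $\delta_h^k\psi(0)\pm\delta_h^k\psi(\pi)\asymp h^{2\sigma}$ as $h\downarrow0$.*

*If $D=\infty$ and $\psi(\theta)=f(\cos\theta)$, they are also equivalent to:*

4. *For both signs, $f^{(k)}(x)\pm f^{(k)}(-x)\asymp(1-x)^{\sigma-k}$ as $x\uparrow1$.*

*For every $d$ and $\sigma$ there is a $\psi\in\Psi_{d+1}$ that satisfies 2 (with $D=d+1$) and 3, but not 1.*

*Proof.* See Appendix A. ∎

> **Remark.** A member of $\Psi_\infty$ is therefore a Sobolev kernel on one finite-dimensional sphere if and only if it is one on all of them. Its Schoenberg sequence need not be regular, and may even be lacunary.

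### 4.2 Restricting Radial Kernels

The normalised continuous radial functions that are positive definite in every Euclidean dimension are the mixtures $\phi(r)=\int_{[0,\infty)}e^{-tr^2}d\mu(t)$, with $\mu$ a probability measure.

**Corollary 4.2.** *Let $\sigma>0$. The restriction $\phi(2\sin(\theta/2))$ is a Sobolev kernel of order $\sigma+d/2$ on $\mathbb S^d$ if and only if $\mu[t,\infty)\asymp t^{-\sigma}$ as $t\to\infty$.*

*Proof.* Here $f(x)=\int e^{-2t(1-x)}d\mu(t)$, and $f^{(k)}(-x)$ is bounded for $0\le x<1$. So condition 4 says that $\int(2ht)^ke^{-2ht}d\mu(t)\asymp h^\sigma$ as $h\downarrow0$. Now apply Lemma A.1. ∎

## 5 Parametric Families and their Native Sobolev Spaces

### 5.1 The Matérn and $\mathcal F$ Classes

Up to scale, the Matérn function is $\Gamma(\nu)^{-1}\int_0^\infty v^{\nu-1}e^{-v}e^{-r^2/(4v)}dv$, so its mixing measure has tail $\asymp t^{-\nu}$. The $\mathcal F$ kernel is a multiple of ${}_2F_1(\tau,\alpha;\tau+\alpha+\nu;\cos\theta)$ with positive parameters, so $b_{n,\infty}\asymp n^{-1-\nu}$. By Section 4, both are Sobolev kernels of order $\nu+d/2$ for all $\nu>0$. This recovers the two native spaces found by Hubbert et al. (2022).

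### 5.2 The Generalised Wendland Family

For $p,q,\sigma>0$ with $\tau:=p+q+\sigma>1$, the Gauss hypergeometric function of Emery and Alegría (2022) is
$$\mathcal H_{p,q,\sigma}(r)=(1-r^2)^{\tau-1}\,\frac{{}_2F_1(p,q;\tau;1-r^2)}{{}_2F_1(p,q;\tau;1)},\qquad 0\le r\le1, \tag{4}$$
and it vanishes for $r>1$. The generalised Wendland function $\mathcal W_{\nu,\alpha}$ is the case
$$p=\nu/2,\qquad q=(\nu+1)/2,\qquad \sigma=\alpha+1/2. \tag{5}$$
As in Hubbert et al. (2022), we consider
$$\psi_{\mathcal W}(\theta)=\mathcal W_{\nu,\alpha}\big(2\epsilon\sin(\theta/2)\big),\qquad\epsilon>0 .$$
The support is a proper cap exactly when $\epsilon>1/2$.

**Theorem 5.1.** *Let $\alpha>-1/2$, $\nu>\max(0,-\alpha)$ and $\beta=\alpha+(d+1)/2$. In statements 1 and 2 assume $\beta>1$, which is automatic if $d\ge2$ or $\alpha>0$.*

1. *For each $\epsilon>1/2$ and each space $\mathbb M^d$, the following are equivalent:*
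   - *$\psi_{\mathcal W}$ is positive definite on $\mathbb M^d$;*
   - *$\psi_{\mathcal W}$ is a Sobolev kernel of order $\beta$ on $\mathbb M^d$;*
   - *$\nu\ge\alpha+(d+1)/2$.*
2. *If $\nu\ge\beta$, then on $\mathbb M^d$*
$$\widehat{(\psi_{\mathcal W})}_m\asymp\epsilon^{-d}(1+m/\epsilon)^{-2\beta},$$
*with constants independent of $m\ge0$ and $\epsilon\ge1/2$.*
3. *If $\epsilon\le1/2$ and $\nu\ge1$, then $\psi_{\mathcal W}\in\Psi_\infty$, and for every $d$ it is a Sobolev kernel of order $\alpha+(d+1)/2$ on $\mathbb S^d$.*
4. *If $\epsilon\le1/2$ and $\alpha$ is an integer, then $\psi_{\mathcal W}\in\Psi_\infty$ if and only if $\nu\ge2-1/(\sqrt2\,\epsilon)$. In that case the conclusion of statement 3 holds.*

*Proof.* Under (5), the inequality $\nu\ge\beta$ reads $p+q\ge\beta+1/2$, and it implies $p,q>1/2$. So statements 1 and 2 follow from Theorem 5.2 below and (3). Statements 3 and 4 are proved in Appendix C. ∎

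> **Example.** Wendland's function $(1-r)_+^4(1+4r)$ has $\alpha=1$ and $\nu=3$. Restriction from the ambient space shows that it is a Sobolev kernel on $\mathbb S^d$ for $d\le2$. By Theorem 5.1, for every $\epsilon>1/2$ it is also one on $\mathbb S^3$ and on $SO(3)=\mathbb{RP}^3$, while it is not positive definite on $\mathbb S^4$. For $\epsilon\le1/2$ it is a Sobolev kernel on all spheres.

The gain is larger on projective spaces. The chordal metric on $\mathbb{RP}^d$ comes from an embedding in dimension $d(d+3)/2$. Restriction therefore requires $\nu$ of order $d^2/4$, whereas the exact threshold is of order $d/2$.

### 5.3 The Gauss Hypergeometric Family

**Theorem 5.2.** *Let $\psi(\theta)=\mathcal H_{p,q,\sigma}(2\epsilon\sin(\theta/2))$ on $\mathbb M^d$, and let $\beta=\sigma+d/2$.*

1. *There is $C_0>0$, independent of $m$ and $\epsilon$, such that for $\epsilon>1/2$*
$$\widehat\psi_m=C_0\,\epsilon^{-d}\,{}_3F_2\!\left(-m-\kappa,\ m+a+1,\ \beta;\ \beta+p,\ \beta+q;\ \frac1{4\epsilon^2}\right). \tag{6}$$
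2. *If $p,q>1/2$ and $p+q\ge\beta+1/2$, then $\widehat\psi_m\asymp\epsilon^{-d}(1+m/\epsilon)^{-2\beta}$, uniformly in $m\ge0$ and $\epsilon\ge1/2$.*
3. *If $\epsilon>1/2$ and $p+q<\beta+1/2$, then $\widehat\psi_m<0$ for infinitely many $m$.*

*Proof.* See Appendix B. ∎

For Wendland kernels on spheres, formula (6) is due to Hubbert and Jäger (2021). Positivity of the Euclidean counterpart of (6), a ${}_1F_2$ function, is known (Fields and Ismail, 1975; Gasper, 1975; Cho and Yun, 2018). The Euclidean native spaces are treated by Emery, Porcu and Bevilacqua (2025).

Terminating series of the type (6) belong to the theory of positive Jacobi sums, where signs are obtained from sums of squares (Askey and Gasper, 1976; Gasper, 1977). We need two-sided bounds, and on odd-dimensional spheres the series does not terminate. We therefore work with its third-order differential equation.

## 6 Discussion

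The squared kernel discrepancy between two probability measures is a linear combination of the $\widehat\psi_m$ with nonnegative coefficients that do not depend on the kernel. Thus every Sobolev kernel identified here has, up to constants, the same worst case cubature error as $W_2^\beta$, for all nodes and weights.

Three questions are not settled here:

- the exact range of $\nu<1$ on a fixed sphere when $\epsilon\le1/2$;
- the validity of (4) when $\min(p,q)\le1/2$ and $p+q\ge\beta+1/2$;
- the analogue of Theorem 5.1 for the geodesic distance in even dimensions.

## Appendix A. Results for General Kernels

We need an elementary Tauberian lemma of a standard type (compare Bingham, Goldie and Teugels, 1987, Chapter 2).

**Lemma A.1.** *Let $\mu$ be a finite measure on $[0,\infty)$, and let $0<\gamma<\eta$. Suppose that, for small $h>0$ and $\mu$-almost every $t$,*
$$0\le g_h(t)\le C\min(1,ht)^\eta,\qquad g_h(t)\ge c(ht)^\eta\quad\text{if }t_0\le t\le1/h,$$
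*where $t_0$ is fixed. Then $I(h):=\int g_h\,d\mu\asymp h^\gamma$ as $h\downarrow0$ if and only if $T(t):=\mu[t,\infty)\asymp t^{-\gamma}$ as $t\to\infty$.*

*Proof.* Either condition gives $\mu[t,2t)\le Ct^{-\gamma}$ for all $t>0$. For the first condition, take $h=1/(2t)$ when $t$ is large and use the finiteness of $\mu$ otherwise. Dyadic summation gives
$$T(t)\le Ct^{-\gamma},\qquad \int_{[0,t)}u^\eta\, d\mu(u)\le Ct^{\eta-\gamma}.$$
Hence, for all $\Lambda\ge1$,
$$I(h)\le C\Lambda^{\gamma-\eta}h^\gamma+C\,T\big(1/(\Lambda h)\big).$$
Taking $\Lambda=1$ gives $I(h)\le Ch^\gamma$. If $I(h)\ge ch^\gamma$, a large fixed $\Lambda$ gives the lower bound for $T$.

Conversely, if $T(t)\asymp t^{-\gamma}$, a large fixed $\Lambda$ gives $\mu[1/(\Lambda h),1/h)\ge h^\gamma$ for small $h$. Then $I(h)\ge c\Lambda^{-\eta}h^\gamma$. ∎

### Proof of Theorem 4.1

*Step 1: for any $1\le e\le\infty$ and $\psi\in\Psi_e$, condition 3 is equivalent to $T_{n,e}\asymp\ell_{n,e}^{-2\sigma}$.*

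Write $\ell_n=\ell_{n,e}$. Since $R_{n,e}\in\Psi_1$, there is a symmetric integer-valued random variable $S_n$ with $R_{n,e}(\theta)=\mathbb E\cos(S_n\theta)$. If $e<\infty$, then $|S_n|\le n$ and $\mathbb ES_n^2=-R_{n,e}''(0)=n(n+e-1)/e$. If $e=\infty$, then $S_n$ is a sum of $n$ independent signs. In both cases
$$\mathbb ES_n^2\ge c\ell_n^2,\qquad \mathbb ES_n^4\le3\ell_n^2\,\mathbb ES_n^2,\qquad \mathbb ES_n^{2k}\le C\ell_n^{2k}.$$

Put $g_h(\ell_n)=\delta_h^kR_{n,e}(0)=\mathbb E(2-2\cos hS_n)^k$. This is at most $C\min(1,h\ell_n)^{2k}$. For $h\ell_n\le1$, Jensen's inequality and $2-2\cos y\ge y^2-y^4/12$ give
$$g_h(\ell_n)\ge\big(\tfrac34h^2\,\mathbb ES_n^2\big)^k\ge c(h\ell_n)^{2k}.$$
Since $R_{n,e}(\theta+\pi)=(-1)^nR_{n,e}(\theta)$,
$$\delta_h^k\psi(0)\pm\delta_h^k\psi(\pi)=2\sum_{(-1)^n=\pm1}b_{n,e}\,g_h(\ell_n).$$
For each parity, apply Lemma A.1 with $(\gamma,\eta)=(2\sigma,2k)$ to the measure with mass $b_{n,e}$ at $\ell_n$. This proves the claim.

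Taking $e=D$ and then $e=d$, we see that conditions 2 and 3 are both equivalent to
$$T_{n,d}\asymp n^{-2\sigma}. \tag{7}$$

*Step 2: condition 1 is equivalent to (7).*

Condition 1 says that $b_{m,d}\asymp(1+m)^{-1-2\sigma}$, which implies (7). For the converse we use the classical relation
$$R_{m,d}-R_{m+2,d}=\frac{2m+d+1}{d}\,\sin^2\theta\;R_{m,d+2}.$$
Integrate it against $\psi\sin^{d-1}\theta$. Since $\psi\in\Psi_{d+2}$, the coefficients on $\mathbb S^d$ satisfy
$$\widehat\psi_m\ge\widehat\psi_{m+2}. \tag{8}$$
This is the dimension walk of Gneiting (2013). Steinwart and Ziegel (2021) use the class $\Psi_{d+2}$ in a similar way for characteristic kernels.

Assume (7), and let the next two sums run over $n\equiv m\pmod 2$. For large $m$, (8) gives
$$c\,m^d\,\widehat\psi_m\le\sum_{m/2\le n\le m}N_{n,d}\widehat\psi_n\le Cm^{-2\sigma}.$$
Choose an odd integer $\Lambda$ such that $T_{\Lambda m,d}\le T_{m,d}/2$ for large $m$. Then
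$$c\,m^{-2\sigma}\le\sum_{m\le n<\Lambda m}N_{n,d}\widehat\psi_n\le Cm^d\,\widehat\psi_m .$$
So (3) holds for large $m$ with $2\beta=2\sigma+d$. By (8), the finitely many remaining coefficients are positive. This proves condition 1.

*Step 3: conditions 2 and 4 are equivalent when $D=\infty$.*

With $x=1-h$,
$$h^k\big[f^{(k)}(x)\pm f^{(k)}(-x)\big]=2\sum_{(-1)^{n-k}=\pm1}b_{n,\infty}\,g_h(n),\qquad g_h(n)=k!\binom nkh^k(1-h)^{n-k}.$$
We have $g_h(n)\le\min\{k!,(hn)^k\}$. Also $g_h(n)\ge c(hn)^k$ when $k\le n\le1/h$ and $h\le1/2$. Apply Lemma A.1 to each parity, with $(\gamma,\eta)=(\sigma,k)$.

*Step 4: one extra dimension is not enough.*

Let $b_{n,d+1}$ be proportional to $4^{-j\sigma}$ for $n\in\{2^j,2^j+1\}$, $j\ge1$, and zero otherwise. Then $T_{n,d+1}\asymp n^{-2\sigma}$, and condition 3 holds by Step 1.

As a polynomial in $\cos\theta$, $R_{n,e}$ has leading coefficient $\asymp2^nn^{-(e-1)/2}$. Hence $R_{n,d}$ occurs in the expansion of $R_{n,d+1}$ with coefficient $\asymp n^{-1/2}$. All coefficients in these expansions are nonnegative, because $R_{n,d+1}\in\Psi_d$. It follows that $b_{n,d}\ge cn^{-2\sigma-1/2}$ for $n=2^j$, so condition 1 fails. ∎

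## Appendix B. Results for the Gauss Hypergeometric Family

### Theorem 5.2, Statement 1

Put $\zeta=1/(4\epsilon^2)<1$ and $\mathcal H=\mathcal H_{p,q,\sigma}$. Integrate (4) term by term and use Gauss's sum (AS 15.1.20). For $y>0$ this gives
$$\int_0^1u^{y-1}\mathcal H(\sqrt u)\,du=C\,\frac{\Gamma(y)}{\Gamma(y+\tau)}\,{}_2F_1(p,q;y+\tau;1)=C\,\frac{\Gamma(y)\Gamma(y+\sigma)}{\Gamma(y+\sigma+p)\Gamma(y+\sigma+q)},$$
with $C$ independent of $y$. Euler's transformation (AS 15.3.3) gives
$$(1-z)^\kappa R_m={}_2F_1(-m-\kappa,m+a+1;a+1;z),$$
and this series converges uniformly on $[0,\zeta]$. Insert it in (1), substitute $z=\zeta u$, and use the moments with $y=a+1+j$. The factors $(a+1)_j$ cancel. Since $a+1+\sigma=\beta$ and $\zeta^{a+1}=(2\epsilon)^{-d}$, we obtain (6). ∎

### Theorem 5.2, Statement 2

The following estimate is the main step.

**Lemma B.1.** *Let $p,q>1/2$ and $\beta=p+q-1/2$. For real $M\ge\max(1,\beta)$ and $0\le s<1$,*
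$$H(s):={}_3F_2(\beta-M,\beta+M,\beta;\ \beta+p,\beta+q;\ s^2)\asymp(1+Ms)^{-2\beta},$$
*with constants depending only on $p$ and $q$.*

*Proof.* **Small arguments.** Put $\rho=2Ms$ and write $H=\sum_jh_j\rho^{2j}$. Then $h_0=1$ and
$$\frac{h_{j+1}}{h_j}=\frac{\big((\beta+j)^2-M^2\big)(\beta+j)}{4M^2(j+1)(\beta+p+j)(\beta+q+j)}, \tag{9}$$
read as a recurrence if the series terminates. Since $|(\beta+j)^2-M^2|\le M^2(j+1)^2$ and $\beta+q>1$, we have $|h_j|\le4^{-j}$. Consequently
$$2/3\le H\le4/3\qquad\text{for }\rho\le1. \tag{10}$$
It remains to show that $Y:=\rho^{2\beta}H\asymp1$ for $1\le\rho<2M$.

**The differential equation.** Let $\vartheta=\rho\,d/d\rho$. The recurrence (9) says that
$$(\vartheta-2\beta)(\vartheta+2p-2)(\vartheta+2q-2)Y=\rho^2\Big(\frac{\vartheta^3}{4M^2}-\vartheta\Big)Y .$$
Set $P=2p-1>0$ and $Q=2q-1>0$, so that $P+Q=2\beta-1$. Put
$$K=P^2+PQ+Q^2-1,\qquad L=PQ(P+Q)>0 .$$
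The operator on the left equals
$$(\vartheta-1-P-Q)(\vartheta-1+P)(\vartheta-1+Q)=\vartheta(\vartheta-1)(\vartheta-2)-K(\vartheta-1)-L .$$
After division by $\rho^3$, the equation becomes
$$\frac d{d\rho}\left[\Big(1-\frac{\rho^2}{4M^2}\Big)Y_{\rho\rho}-\frac{\rho}{4M^2}Y_\rho+Y\right]=\frac K{\rho^2}Y_\rho+\frac{L-K}{\rho^3}Y .$$
Substitute $\rho=2M\sin(x/(2M))$ for $0<x<\pi M$, and let primes denote $d/dx$. The bracket is then $Y''+Y$, so
$$Y'''+Y'=K\rho^{-2}Y'+(L-K)\rho'\rho^{-3}Y. \tag{11}$$
Note that $0<\rho'\le1$, $|\rho''|\le1$ and $2x/\pi\le\rho\le x$. Let $x_1\ge1$ be the point where $\rho=1$.

**Upper bound.** Let $\mathcal E=(Y+Y'')^2+(Y')^2+(Y'')^2$. The bound $|h_j|\le4^{-j}$ gives $\mathcal E(x_1)\le C$. For $x\ge x_1$, equation (11) gives
$$|\mathcal E'|=2\,|Y+2Y''|\,|Y'''+Y'|\le Cx^{-2}\mathcal E .$$
By Gronwall's inequality, $|Y|+|Y'|+|Y''|\le C$ on $[x_1,\pi M)$, uniformly in $M$.

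**Lower bound.** We use a quadratic functional of the kind familiar from the oscillation theory of third-order equations (see Greguš, 1987):
$$\mathcal Q=2YY''-(Y')^2+Y^2-K\rho^{-2}Y^2 .$$
By (11),
$$\mathcal Q'=2Y\big(Y'''+Y'-K\rho^{-2}Y'+K\rho'\rho^{-3}Y\big)=2L\rho'\rho^{-3}Y^2\ge0 .$$
Near $x=0$, $Y$ is $x^{2\beta}$ times an analytic function. Hence $\mathcal Q=O(x^{4\beta-2})$, which tends to $0$ because $\beta>1/2$. Using (10), for $x\ge x_1$ we get
$$\mathcal Q(x)\ge\mathcal Q(x_1)\ge\frac{8L}9\int_0^1\rho^{4\beta-3}d\rho=:c_0>0 .$$
On the same range, the upper bound gives
$$c_0\le\mathcal Q\le|Y|\big(2|Y''|+(1+|K|)|Y|\big)\le C|Y| .$$
Since $Y(x_1)>0$, continuity yields $Y\ge c_0/C$ on $[x_1,\pi M)$. ∎

*Proof of statement 2.* For $m=0$, formula (1) shows that $\widehat\psi_0$ is a constant multiple of
$$\epsilon^{-d}\int_0^1\mathcal H(\sqrt u)\,u^a(1-\zeta u)^\kappa\,du .$$
The integral is positive and continuous for $\zeta\in[0,1]$, so $\widehat\psi_0\asymp\epsilon^{-d}$.

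Now let $m\ge1$ and $s=1/(2\epsilon)<1$. Since $1<\beta+1/2\le p+q$, we can choose $p_0\in(1/2,p]$ and $q_0\in(1/2,q]$ with $p_0+q_0=\beta+1/2$. Let $H$ be the function of Lemma B.1 with parameters $p_0,q_0$ and
$$M=m+\kappa+\beta\ge\beta+1/2 .$$
We have $(M+\beta)-(m+a+1)=a+\kappa+1+2\sigma>0$. So we may form the product of independent variables
$$Z=X(m+a+1,M+\beta)\;X(\beta+p_0,\beta+p)\;X(\beta+q_0,\beta+q)\in(0,1].$$

By (2), the ${}_3F_2$ in (6) equals $F_m:=\mathbb E\,H(s\sqrt Z)$. Since
$$\sqrt Z\,(1+Ms)\le1+Ms\sqrt Z\le1+Ms,$$
Lemma B.1 gives
$$c(1+Ms)^{-2\beta}\le F_m\le C\min\big\{1,\ (1+Ms)^{-2\beta}\,\mathbb EZ^{-\beta}\big\}.$$
By (2) and Stirling's formula, $\mathbb EZ^{-\beta}$ is bounded over $m\ge\beta$. For the finitely many $m<\beta$, the quantity $1+Ms$ is bounded. Thus
$$F_m\asymp(1+Ms)^{-2\beta}\asymp(1+m/\epsilon)^{-2\beta}$$
uniformly. The case $\epsilon=1/2$ follows because (1) is continuous in $\epsilon$. ∎

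### Theorem 5.2, Statement 3

We show that the oscillation caused by the edge of the support dominates the contribution of the origin. Fix $\zeta=1/(4\epsilon^2)<1$ and put $\theta_0=2\arcsin\sqrt\zeta\in(0,\pi)$. Let $\chi(z)$ be smooth, equal to $1$ near $0$, and zero for $z\ge\zeta/2$.

**The origin.** The operator
$$\mathcal L=z(1-z)\partial_z^2+\big(a+1-(a+\kappa+2)z\big)\partial_z$$
is symmetric with respect to $w$, and $\mathcal LR_m=-m(m+a+\kappa+1)R_m$. Therefore, for $v\in C^\infty[0,1]$, $m\ge1$ and every integer $k\ge0$,
$$|\widehat v_m|\le m^{-2k}\int_0^1|\mathcal L^kv|\,w\,dz. \tag{12}$$

By AS 15.3.6 and 15.3.11, on $(0,\zeta)$ we have
$$\psi=g_1(z)+z^\sigma(\log z)^\iota g_2(z),$$
where $\iota\in\{0,1\}$ and $g_1,g_2$ are analytic in $|z|<\zeta$. By (12), the coefficients of $\chi g_1$ decay faster than any power of $m$.

Split $\chi z^\sigma(\log z)^\iota g_2$ by a smooth dyadic partition of unity into pieces $v_i$, $i\ge0$, supported where $z\asymp4^{-i}$. Then $|\mathcal L^kv_i|\le C_k(1+i)4^{i(k-\sigma)}$, and the support of $v_i$ has $w$-measure $O(4^{-i(a+1)})$. Apply (12) with exponent $0$ and with a fixed exponent $k>\beta$. This gives
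$$|\widehat{(v_i)}_m|\le C(1+i)\,4^{-i\beta}\min(1,4^i/m^2)^k .$$
Summing over $i$,
$$\widehat{(\chi\psi)}_m=O(m^{-2\beta}\log m). \tag{13}$$

**The edge.** By (4), the $m$th coefficient of $(1-\chi)\psi$ equals
$$\int_0^{\theta_0}(\theta_0-\theta)^{\tau-1}g(\theta)R_m(\theta)\,d\theta,$$
where $g\in C^\infty[0,\theta_0]$ vanishes near $0$ and $g(\theta_0)>0$.

We use two classical expansions. The first is the complete form of Darboux's formula (Olver et al., 2010, 18.15.1). For every $J$, uniformly on compact subsets of $(0,\pi)$,
$$R_m(\theta)=c_m\Big[\operatorname{Re}\Big(e^{\mathrm im\theta}\sum_{l<J}\frac{G_l(\theta)}{(2m+a+\kappa+2)_l}\Big)+O(m^{-J})\Big],\qquad c_m\asymp m^{-a-1/2}.$$
Here the $G_l$ are smooth, complex-valued and independent of $m$, and $G_0$ has no zeros.

The second is the endpoint formula for Fourier integrals (Erdélyi, 1956, §2.8). For smooth $G$ vanishing near $0$,
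$$\int_0^{\theta_0}(\theta_0-\theta)^{\tau-1}G(\theta)e^{\mathrm im\theta}d\theta=\Gamma(\tau)\,G(\theta_0)\,e^{\mathrm i(m\theta_0-\pi\tau/2)}\,m^{-\tau}+O(m^{-\tau-1}).$$

Take $J>\tau+1$. The hypothesis gives $\tau+a+\frac12=p+q+\beta-\frac12<2\beta$, so (13) is $o(c_mm^{-\tau})$. Hence there are $A>0$ and $\varphi\in\mathbb R$ such that
$$\widehat\psi_m=c_m\,m^{-\tau}\big[A\cos(m\theta_0+\varphi)+o(1)\big].$$
The phase advances in steps of $\theta_0$, so it meets the arc $[\pi-\theta_0/2,\pi+\theta_0/2]$ modulo $2\pi$ infinitely often. On that arc the cosine is at most $-\cos(\theta_0/2)<0$. ∎

## Appendix C. Results for Globally Supported Wendland Kernels

Let $p,q,\sigma$ be as in (5). For $\gamma\in\mathbb R$ and $0<u<1$, define
$$V_\gamma(u)=\sum_{j\ge0}\frac{(p)_j(q)_j}{j!}\,\frac{(1-u)^{j+\nu+\gamma}}{\Gamma(j+\nu+\gamma+1)}. \tag{14}$$
This function is analytic in $|u-\frac12|<\frac12$ and satisfies $V_\gamma'=-V_{\gamma-1}$. It is positive when $\gamma\ge-1$. By AS 15.1.13, $V_0(u)=2^\nu(1-\sqrt u)^\nu/\Gamma(\nu+1)$, and so
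$$V_{-1}(u)=\frac{2^{\nu-1}(1-\sqrt u)^{\nu-1}}{\Gamma(\nu)\sqrt u},\qquad V_{-2}(u)=\frac{1-(2-\nu)\sqrt u}{2u(1-\sqrt u)}\,V_{-1}(u). \tag{15}$$

As a function of $1-u$, $V_\gamma$ solves the hypergeometric equation with parameters $(p-\nu-\gamma,\ q-\nu-\gamma;\ 1-\nu-\gamma)$. That equation reads
$$u(1-u)V_{\gamma-2}=A_\gamma V_{\gamma-1}+B_\gamma V_\gamma, \tag{16}$$
where
$$A_\gamma=(\tfrac12-\gamma)(1-2u)+(\nu-\tfrac12)u,\qquad B_\gamma=\big(\gamma+\tfrac\nu2\big)\big(\gamma+\tfrac{\nu-1}2\big)\ge-\tfrac1{16}.$$

Let $\epsilon\le1/2$ and $u_0=2\epsilon^2\le1/2$. Then $\psi_{\mathcal W}(\theta)=f(\cos\theta)$, where for $|x|<1$
$$f(x)=\frac{V_\alpha(u_0(1-x))}{V_\alpha(0+)}=\sum_{n\ge0}\frac{u_0^n\,V_{\alpha-n}(u_0)}{n!\,V_\alpha(0+)}\,x^n .$$
Since $f$ is continuous on $[-1,1]$ with $f(1)=1$, it follows that
$$\psi_{\mathcal W}\in\Psi_\infty\iff V_{\alpha-n}(u_0)\ge0\ \text{ for all }n\ge0. \tag{17}$$

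### Theorem 5.1, Statements 3 and 4

**Positivity for $\nu\ge1$.** We claim that
$$V_{\gamma-1}(u_0)\ge\tfrac12V_\gamma(u_0)>0\qquad\text{for all }\gamma\in\mathbb R. \tag{18}$$
Extend $V_{-1}$ by zero to $u\ge1$. By (15), $e^{u/2}V_{-1}(u)$ is nonincreasing. For $\gamma>-1$, termwise integration gives
$$V_\gamma(u)=\frac1{\Gamma(\gamma+1)}\int_0^\infty v^\gamma\,V_{-1}(u+v)\,dv,$$
so $e^{u/2}V_\gamma(u)$ is nonincreasing as well. Differentiating proves (18) for $\gamma\ge-1$.

Suppose that (18) holds for some $\gamma<0$. At $u=u_0$ we have $A_\gamma\ge(1-u_0)/2\ge1/4$. Then (16) gives
$$u_0(1-u_0)V_{\gamma-2}\ge\tfrac14V_{\gamma-1}-\tfrac1{16}V_\gamma\ge\tfrac18V_{\gamma-1}.$$
Since $u_0(1-u_0)\le1/4$, this proves (18) for $\gamma-1$. By induction and (17), $\psi_{\mathcal W}\in\Psi_\infty$.

**Positivity for integer $\alpha$.** By (15), $V_{-2}(u_0)\ge0$ if and only if $\nu\ge2-u_0^{-1/2}$. This is the condition in statement 4, and by (17) it is necessary.

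For sufficiency we may assume $\nu<1$. For integers $\gamma\le-1$ we then have $B_\gamma>0$, and at $u=u_0$
$$A_\gamma\ge\tfrac32(1-2u_0)+\big(\tfrac32-u_0^{-1/2}\big)u_0=\tfrac32(1-u_0)-\sqrt{u_0}\ge\tfrac34-\tfrac1{\sqrt2}>0 .$$
Starting from $V_{-1}(u_0)>0$ and $V_{-2}(u_0)\ge0$, the recurrence (16) gives $V_{-n}(u_0)\ge0$ for all $n$. So $\psi_{\mathcal W}\in\Psi_\infty$.

**The native space.** We verify condition 4 of Theorem 4.1. Fix an integer $k>\sigma$ and put $\gamma=\alpha-k<-1/2$. The coefficients in (14) are asymptotic to a positive multiple of $j^{-\gamma-3/2}$. Hence $V_\gamma(u)\asymp u^{\gamma+1/2}$ as $u\downarrow0$, that is,
$$f^{(k)}(x)\asymp(1-x)^{\sigma-k},\qquad x\uparrow1 .$$

If $\epsilon<1/2$, then $f^{(k)}(-x)$ stays bounded as $x\uparrow1$. If $\epsilon=1/2$, then (14) gives $f^{(k)}(-x)=O((1-x)^{\nu+\alpha-k})$, and the hypotheses of either statement imply $\nu\ge2-\sqrt2>1/2$. In both cases $f^{(k)}(-x)=o((1-x)^{\sigma-k})$.

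By Theorem 4.1, $\psi_{\mathcal W}$ is a Sobolev kernel of order $\sigma+d/2=\alpha+(d+1)/2$ on every $\mathbb S^d$. ∎
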